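# Score Equivalence for Unions of Conjunctive Queries with Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Figueira and Lafourcade recently defined four Shapley-based responsibility measures for unions of conjunctive queries with safe negation and inequalities (UCQ¬s). Logically equivalent queries can receive different scores under these measures. We therefore ask when two queries are *score-equivalent*, meaning that they give the same score to every fact of every database. We show that this is decidable for the two measures that count minimal supports. For the two drastic-Shapley measures it is undecidable, even for constant-free queries over relations of arity at most two that are both logically equivalent to $\exists x\,W(x)$.

The same construction shows how far rewriting can change the data complexity of the signed drastic measure, without exogenous facts. For every isomorphism-invariant #P graph parameter, computing the scores of some rewriting of $\exists x\,W(x)$ is polynomial-time Turing equivalent to summing that parameter over the induced subgraphs of a given size. Hence, if FP ≠ #P, this measure has no FP/#P-hard dichotomy on UCQ¬s, and its tractability is undecidable. All our negative results use unions and inequalities.

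## 1 Introduction

A responsibility measure explains a query result by distributing credit among the facts of the database. Bienvenu, Figueira and Lafourcade [5] extended two such measures, drastic-Shapley [12] and MS-Shapley [4], to queries with negation. Each extension has a *signed* version, which also credits absent facts, and a *positive* version, which credits only the facts of the database.

Queries are routinely rewritten before they are evaluated. Which rewritings preserve these explanations? For constant-free queries without negated atoms, the answer is exactly the logically equivalent ones. With negation, logical equivalence is not enough. Consider
$$q_1=\exists uvw\; A(u)\land R(u,v)\land R(v,w)\land\lnot A(w),\qquad q_2=q_1\land\exists xy\; A(x)\land R(x,y)\land\lnot A(y).$$
A case distinction on $A(v)$, familiar from query containment [16], shows that the two queries are equivalent. Now take the database $\{A(b),R(b,c),A(c),R(c,d)\}$ of [5, §3.1]. Each query has a single minimal signed support, and only that of $q_2$ uses $A(c)$. This fact has score $0$ for $q_1$. For $q_2$ it has score $1/5$ under the signed measures and $1/4$ under the positive ones.

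We call two queries *score-equivalent* for a measure if they give the same score to every fact of every database. One might try to test this by comparing minimal supports, but different supports can yield identical scores (Example 3.2). We determine, for each of the four measures, whether score equivalence is decidable.

**Related Work.** Logical equivalence of UCQ¬s is decidable, and Badia et al. [1] show that equivalence remains decidable under the standard provenance semirings. To our knowledge, equivalence with respect to a responsibility measure has not been studied.

For the complexity of drastic-Shapley values, FP/#P-hard dichotomies are known for several query classes in the presence of exogenous facts [3, 12, 15], in line with the dichotomy for probabilistic databases [7]. For the signed drastic measure, [5, §3.3] gives a sufficient condition for tractability. It also observes that lower bounds are hard to transfer, because signed databases have a special form. Our construction exploits that form. Section 6 discusses the origins of the techniques.

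**Contributions.** Section 3 shows that score equivalence is decidable for the two MS-Shapley measures. It also identifies a class of queries on which score equivalence coincides with logical equivalence for all four measures.

Section 4 proves the main result: score equivalence is undecidable for both drastic measures (Theorems 4.4 and 4.5). The queries are constant-free, use relations of arity at most two, and are logically equivalent to $\exists x\,W(x)$. They contain unions and inequalities, and the schema is part of the input.

Section 5 determines the data complexity of the signed drastic scores of the queries we construct. They realize all induced-subgraph counting problems with #P weights (Theorem 5.2). Assuming FP ≠ #P, this rules out both a dichotomy and a decidable tractability criterion for the signed drastic measure on UCQ¬s (Corollary 5.4).

## 2 Preliminaries

**Queries with Negation.** We follow the definitions of [5]. Relations have positive arity, and a database $D$ is a finite set of facts with active domain $\mathrm{const}(D)$. There are no exogenous facts. A CQ¬ is an existentially closed, nonempty conjunction of atoms, negated atoms and inequalities. It must be *safe*: every variable occurs in a positive atom. A UCQ¬ is a finite disjunction of CQ¬s.

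The signed database $D^\pm$ contains $+\alpha$ for each $\alpha\in D$. It also contains $-\alpha$ for each $\alpha$ in the set $D^-$ of facts over $\mathrm{const}(D)$ that are missing from $D$. The monotone query $q^\pm$ is obtained from $q$ by writing $+R(\bar t)$ for $R(\bar t)$ and $-R(\bar t)$ for $\lnot R(\bar t)$. A *signed support* is a set $S\subseteq D^\pm$ with $S\models q^\pm$. A *positive support* is a set $S\subseteq D$ with $+S\cup -D^-\models q^\pm$.

Inside a query, the *blind atom* $R[\bar x]$ abbreviates $R(\bar x)\lor\lnot R(\bar x)$, and such disjunctions are multiplied out into a union. For a tuple $\bar c$ over $\mathrm{const}(D)$, we write $R[\bar c]$ for whichever of $+R(\bar c)$ and $-R(\bar c)$ belongs to $D^\pm$. A set $S\subseteq D^\pm$ thus satisfies a blind atom at $\bar c$ exactly when $R[\bar c]\in S$.

**Responsibility Measures.** Let $\xi$ be a wealth function on the subsets (*coalitions*) of a finite set of players. The Shapley value of a player is its expected marginal contribution when the players arrive in uniformly random order. The four measures of [5] are the Shapley values of the following games.

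| Measure | Players | $\xi(S)$ |
|---|---|---|
| signed drastic | $D^\pm$ | 1 if $S$ is a signed support, else 0 |
| positive drastic | $D$ | 1 if $S$ is a positive support, else 0 |
| signed MS | $D^\pm$ | number of minimal signed supports inside $S$ |
| positive MS (MPS) | $D$ | number of minimal positive supports inside $S$ |

For the last two measures, the score of $\alpha$ is the sum of $1/|S|$ over the minimal supports $S$ containing $\alpha$ [4, Proposition 4.3], [5, §4.2].

Two queries over a common schema are *score-equivalent* for a measure if, on every database, every player has the same score for both. We write $\pm\mathrm{SVC}^{\mathsf{dr}}_q$ for the problem of computing the signed drastic score for a fixed query $q$, given $D$ and $\alpha\in D^\pm$. Reductions between such problems are polynomial-time Turing reductions.

In a drastic game, a coalition *loses* if its wealth is $0$ and *wins* otherwise. Fix a player $\alpha$, a bit $b$ and $\theta\in(0,1)$. Under $\Pr^{\alpha,b}_\theta$, the coalition $S$ contains $\alpha$ iff $b=1$, and contains each other player independently with probability $\theta$. Giving the players independent uniform arrival times yields Owen's formula [13]:
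$$\mathrm{Sh}(\alpha)=\int_0^1\Big(\Pr\nolimits^{\alpha,0}_\theta[S\text{ loses}]-\Pr\nolimits^{\alpha,1}_\theta[S\text{ loses}]\Big)\,d\theta.\tag{1}$$

## 3 Decidable Cases of Score Equivalence

The introductory example uses the relation $A$ with both polarities. For constant-free queries, some relation must be used in this way.

**Proposition 3.1.** *Let $q,q'$ be constant-free UCQ¬s, and fix any of the four measures. If $q$ and $q'$ are score-equivalent, then they are logically equivalent. The converse holds if no relation occurs both positively and negated in $q\lor q'$.*

*Proof.* Every disjunct has a positive atom, so the empty coalition has wealth $0$. The scores therefore sum to the wealth of the full coalition, which is nonzero iff $D$ satisfies the query. This proves the first claim.

For the converse, let $S\subseteq D^\pm$. Let $D_S$ consist of the facts $\alpha$ of positively occurring relations with $+\alpha\in S$, and the facts $\alpha$ over $\mathrm{const}(D)$ of negated relations with $-\alpha\notin S$. Then $S\models q^\pm$ iff $D_S\models q$, and likewise for $q'$. Equivalent queries thus have the same signed supports, and hence the same positive supports. ◀

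In general, score-equivalent queries need not have the same supports.

**Example 3.2.** Let $p=\exists x\,W(x)\land\big((A_1[x]\land A_2[x])\lor(A_3[x]\land A_4[x])\big)$, and obtain $p'$ by exchanging $A_2$ and $A_3$. Their minimal signed supports differ whenever $W$ is nonempty. Exchanging $A_2[c]$ and $A_3[c]$ for every $c$ is an isomorphism between their signed games. Within either game, the four players $A_i[c]$ have equal scores by symmetry. So $p$ and $p'$ are score-equivalent for both signed measures. ◁

For the MS measures, all such coincidences can be checked on small databases.

**Proposition 3.3.** *Score equivalence of UCQ¬s is decidable for the signed MS and positive MS measures. Suppose that $q,q'$ have at most $v$ variables per disjunct, $c$ constants in total, and relations of arity at most $a$. If their scores differ on some database, then they differ on one with at most $v+ac$ constants.*

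*Proof.* Assume that the scores agree on all databases of that size. Fix any $D$ and any player $\alpha$. For each query constant occurring in $D$, choose a fact of $D$ containing it, and let $H_0$ be the set of constants of the chosen facts. For $H_0\subseteq H\subseteq\mathrm{const}(D)$, let $D[H]$ be the set of facts of $D$ over $H$.

By safety, every constant used by a satisfying assignment occurs in the image of a positive atom or is a query constant. Hence the minimal supports in $D[H]$, signed or positive, are exactly the minimal supports $S$ in $D$ with $\mathrm{const}(S)\subseteq H$.

Let $\delta_q(H)$ be the sum of $1/|S|$ over the minimal supports $S\ni\alpha$ of $q$ in $D$ with $\mathrm{const}(S)\cup H_0=H$. The score of $\alpha$ in $D[H]$, taken to be $0$ if $\alpha$ is not a player there, is $\sum_{H_0\subseteq H'\subseteq H}\delta_q(H')$. Induction on $|H|$ gives $\delta_q(H)=\delta_{q'}(H)$ whenever $|H\setminus H_0|\le v$. For larger $H$, both sides vanish. Summing over $H$ shows that the scores agree on $D$.

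Up to renaming the constants outside the queries, only finitely many databases remain to be tested. ◀

## 4 Score Equivalence for Drastic-Shapley Measures

A drastic score aggregates coalitions of all sizes, so it might depend on long computations encoded by coalitions. The obstacle is that $q^\pm$ is monotone. It can forbid a pattern in a losing coalition, but it cannot require any fact to be present. Along with a correct computation, all its fragments lose as well.

We arrange for the fragments to contribute an amount that does not depend on the rules being checked. A coalition will define a linear system over $\mathbb F_2$, and the linear dependencies among its equations will be exactly the complete computations that it contains.

### 4.1 Encoding Computations by Local Rules

Graphs are directed and may have loops. A *local system* $\mathcal L=(r,\Gamma,\Gamma_0,\varphi)$ has link symbols $f_1,\dots,f_r$, a finite set $\Gamma$ of labels, a nonempty proper subset $\Gamma_0$ of *root labels*, and a *rule* $\varphi(x)$. The rule is a Boolean combination of conditions of the following forms:

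- $t=t'$, where $t,t'$ are among the terms $x$, $f_ix$, $f_jf_ix$;
- $\ell(u)=\gamma$ and $p_j(u)=p_{j'}(u')$, where $u,u'$ are among the terms $x$, $f_ix$, and $j,j'\in\{1,2\}$;
- $E(p_1x,p_2x)$.

A *model* of $\mathcal L$ over a graph $G$, on a nonempty finite set $A$, consists of permutations $f_i$ of $A$, *pointers* $p_1,p_2:A\to V(G)$, and a labelling $\ell:A\to\Gamma$. At most one element may have a root label, and $\varphi$ must hold at every element, with $E$ read as the edge relation of $G$. The *skeleton* of a model retains $A$, the links, the pointers, and the information of which element is a root.

**Lemma 4.1.** *From a nondeterministic Turing machine $M$ with a given polynomial time bound, one can compute a local system $\mathcal L$ and an integer $h\geq2$ with the following property. Put $L(m)=(2m+1)^{2^h}$. The models of $\mathcal L$ over $G$ on $A$ are in bijection with the tuples $(m,\iota,\bar a,\rho)$ in which*

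- *$m\ge1$ and $\iota:\mathbb Z_{L(m)}\to A$ is a bijection;*
- *$\bar a=(a_0,\dots,a_{m-1})$ is a tuple of distinct vertices of $G$;*
- *$\rho$ is an accepting run of $M$ on the adjacency matrix of $G[\bar a]$, written row by row.*

*The skeleton $\kappa(\iota,\bar a)$ of this model is the image, under $\iota$ and $i\mapsto a_i$, of a skeleton $\kappa_m$ computable in time polynomial in $m$. In $\kappa_m$, the pair $(p_1,p_2)$ takes every value in $\{0,\dots,m-1\}^2$.*

*Proof.* We may use arbitrary fixed words in the links and their inverses. To do so, add a link $f_w$ for each required suffix $w$, with the condition $f_{gw}x=gf_wx$ or $gf_{g^{-1}w}x=f_wx$. These conditions determine the new links uniquely.

The basic links are $s,d,g_0,\dots,g_h$. A label consists of a root bit, the further bits introduced below, and a tableau entry.

*Step 1: a single cycle.* Require $dsx=ssdx$. Use a parity bit, which must differ at $x$ and $sx$ unless $sx$ is a root. At a root, require parity $0$ and $dx=x$.

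The permutations $s$ and $s^2$ are conjugate, so they have the same order, which must then be odd. Every cycle of $s$ therefore has odd length. Parity cannot alternate around an odd cycle, so every cycle contains a root. Hence $s$ is a single cycle, of odd length $L$.

Identify $A$ with $\mathbb Z_L=\{0,\dots,L-1\}$ so that $0$ is the root and $sx=x+1$. This identification is $\iota$. The parities are now determined, and $dx=2x$.

*Step 2: shifts.* Require each $g_i$ to commute with $s$ and to move the root. Then $g_ix=x+c_i$ for some $1\le c_i<L$. For each $i$, introduce four bits that are true at the root and satisfy, at every $x\neq0$,
$$\begin{aligned}
\mathrm{low}_i(x)&\leftrightarrow \mathrm{low}_i(x-1)\land\lnot\mathrm{root}(x-c_i),\\
\mathrm{mul}_i(x)&\leftrightarrow \lnot\mathrm{low}_i(x)\land\mathrm{mul}_i(x-c_i),\\
\mathrm{dia}_i(x)&\leftrightarrow \lnot\mathrm{low}_i(x-1)\land\mathrm{dia}_i(x-1-c_i),\\
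\mathrm{sq}_i(x)&\leftrightarrow \mathrm{sq}_i(x-1)\land\lnot\big(\mathrm{mul}_i(x)\land\mathrm{dia}_i(x-1)\big).
\end{aligned}$$
By induction on $x$, these bits express $x<c_i$, $\;c_i\mid x$, $\;(c_i+1)\mid x$ and $x<c_i^2$, respectively. For the last one, note that $c^2$ is the least positive $x$ with $c\mid x$ and $(c+1)\mid(x-1)$.

*Step 3: sizes.* Impose the following conditions at the root.

- Require $g_1(0)=sg_0g_0(0)$ and $\mathrm{low}_1(c_0)$. With $m=c_0$, this says $c_1\equiv2m+1\pmod L$ and $c_1>m$. Since $2m+1-L\le m$, it follows that $c_1=2m+1$.
- For $1\le i<h$, require $\mathrm{sq}_i(c_{i+1}-1)\land\lnot\mathrm{sq}_i(c_{i+1})$. This says $c_{i+1}=c_i^2$.
- Require $\mathrm{sq}_h(L-1)\land\mathrm{dia}_h(L-1)\land\mathrm{mul}_h(L-c_h)$. By the characterization of $c^2$ above, this says $L=c_h^2$.

Thus $L=L(m)=k^2$, where $k=c_h=(2m+1)^{2^{h-1}}>m^2$.

*Step 4: pointers.* At each $x<m^2$, require:

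- $p_1(x)=p_1(x-1)$ unless $m\mid x$;
- $p_2(x)=p_2(x-m)$ unless $x<m$;
- $p_1(x)=p_2(x)$ iff $(m+1)\mid x$.

At each $x\geq m^2$, require both pointers to agree with those at $x-1$. The first two conditions give $p_1(im+j)=a_i$ and $p_2(im+j)=b_j$ for $0\le i,j<m$. The third says that $a_i=b_j$ iff $i=j$. So $\bar a=\bar b$ is an arbitrary tuple of distinct vertices.

*Step 5: the tableau.* We may assume that $M$ has one tape and never moves left of its first position. In a halting state, let it have exactly one transition per symbol, which changes nothing. Choose $h$ so that, for all $m\geq1$, $M$ halts in fewer than $k$ steps on inputs of length $m^2$.

Read the positions $ik,\dots,ik+k-1$ as row $i$. The first and last rows are recognized by $\mathrm{low}_h(x)$ and $\mathrm{low}_h(x+k)$. The first and last columns are recognized by $\mathrm{mul}_h(x)$ and $\mathrm{mul}_h(x+1)$.

A tableau entry is a tape symbol together with, at the head position, the transition about to be taken. Row $0$ must be the initial configuration whose symbol at $x<m^2$ is the truth value of $E(p_1x,p_2x)$, followed by blanks. In later rows, the symbol, the presence of the head and its state are determined by the at most three entries above. The head may carry any applicable transition. In the last row, its state must be accepting. Such tableaux correspond bijectively to accepting runs.

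Conversely, for any $(m,\iota,\bar a,\rho)$, the values found in Steps 1–5 satisfy all the conditions. Steps 1–4 describe $\kappa_m$ explicitly. ◀

### 4.2 From Local Rules to Queries

Fix a local system $\mathcal L$. Give $\Gamma$ the structure of a cyclic group, and put $\Lambda=\Gamma\times\mathbb F_2^{r+1}$.

The schema has two unary relations $W$ and $V$. In a database $D$, we call the elements of $W$ *cells* and those of $V$ *vertices*. A constant may be both, in which case its two roles are treated separately. The signed facts $+W(x)$ and $+V(a)$ are *guards*. The other relations supply the *slots*
$$Z[x],\qquad C^j_\lambda[x],\qquad F_i[x,y],\qquad P_j[x,a],\qquad E[a,a'],$$
where $x,y$ are cells, $a,a'$ are vertices, $j\in\{1,2\}$, $\lambda\in\Lambda$ and $1\le i\le r$. Every slot belongs to $D^\pm$, whatever facts $D$ contains. Let $G_D$ be the graph that $E$ defines on the vertices.

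Given a coalition $S\subseteq D^\pm$, let $U$ and $X$ be the sets of cells and of vertices whose guards are in $S$. A slot *lies over* $(U,X)$ if its cell arguments are in $U$ and its vertex arguments are in $X$. It is *seen* if, in addition, it belongs to $S$. Each $x\in U$ has the following *fields*:

- the link $f_i(x)$, whose values are the $y$ with $F_i[x,y]$ seen;
- the pointer $p_j(x)$, whose values are the $a$ with $P_j[x,a]$ seen;
- the *share* $\lambda_j(x)$, whose values are the $\lambda$ with $C^j_\lambda[x]$ seen.

A field is *defined* if it has exactly one value. When both shares are defined, their sum gives $x$ a label and $r+1$ bits:
$$\lambda_1(x)+\lambda_2(x)=\big(\ell(x),\sigma_0(x),\dots,\sigma_r(x)\big).$$

We call $S$ *legal* if no $Z$-slot is seen, no field has two values, and at most one cell has a root label. In a legal coalition, a cell $x\in U$ is *ready* if all its fields are defined and $E[p_1x,p_2x]$ is seen. It is *active* if $x$ and all the cells $f_ix$ are ready.

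At an active cell, $\varphi(x)$ has a truth value. Put $\varepsilon(x)=0$ if it is true and $\varepsilon(x)=1$ otherwise. The *equation* of $x$, over $\mathbb F_2$, is
$$\varepsilon(x)\,\sigma_0(x)+\sum_{i=1}^r\big(\sigma_i(x)+\sigma_i(f_ix)\big)=0.\tag{2}$$

**Lemma 4.2.** *From $\mathcal L$ one can compute a constant-free UCQ¬ $q_{\mathcal L}$, logically equivalent to $\exists x\,W(x)$, with the following property. In its signed drastic game, a coalition loses iff it is legal and every active cell satisfies its equation.*

*Proof.* Each way of being illegal is expressed by guards, blind atoms and possibly an inequality. For instance, two values of a link are detected by
$$\exists xyy'\;W(x)\land W(y)\land W(y')\land F_i[x,y]\land F_i[x,y']\land y\ne y'.$$
Two roots are detected by two distinct cells, each having a $C^1$-slot and a $C^2$-slot whose indices sum to an element with a root label. The resulting disjuncts hold exactly in the illegal coalitions.

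Let $u$ range over $x,f_1x,\dots,f_rx$. A *description* of an active cell $x$ specifies the equalities among the terms $x,f_ix,f_jf_ix$, the equalities among the terms $p_j(u)$, the shares of each $u$, and the truth value of $E(p_1x,p_2x)$. There are finitely many descriptions, and each determines whether (2) holds.

For each description violating (2), add a conjunction with one guarded variable per equality class and with inequalities between distinct variables of the same sort. Include blind atoms for all fields of each $u$ and for $E[p_1u,p_2u]$. For $u=x$, replace this last atom by the literal specified by the description. In a legal coalition, the conjunction holds iff some active cell has that description.

Every disjunct contains a positive $W$-atom. The disjuncts detecting a seen $Z$-slot are $\exists x\,W(x)\land Z(x)$ and $\exists x\,W(x)\land\lnot Z(x)$. Hence $q_{\mathcal L}$ is equivalent to $\exists x\,W(x)$. ◀

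Let $\mu(S)=2^{-t}$ if $S$ is legal and has $t$ active cells, and let $\mu(S)=0$ if $S$ is illegal. This quantity depends neither on $\varphi$ nor on the signs of the slots.

A model over $G_D$ on a set $A$ of cells *occurs* in a legal coalition if all cells of $A$ are ready and have the links, pointers and labels of the model. Occurrence of a skeleton is defined likewise. Let $N(S)$ be the number of models occurring in $S$, with $N(S)=0$ for illegal $S$.

**Lemma 4.3.** *Under any distribution $\Pr^{\alpha,b}_\theta$, the signed drastic game of $q_{\mathcal L}$ satisfies*
$$\Pr[S\text{ loses}]=\mathbb E\big[\mu(S)\,(1+N(S))\big],\tag{3}$$
*also conditionally on $(U,X)$. Moreover, if $\mathfrak M$ is a model on $A$ with one root and skeleton $\kappa$, then*
$$\mathbb E\big[\mu\cdot\mathbf 1(\mathfrak M\text{ occurs})\big]=\omega(\kappa),\qquad\text{where}\quad\omega(\kappa):=\frac{\mathbb E[\mu\cdot\mathbf 1(\kappa\text{ occurs})]}{|\Gamma_0|\cdot|\Gamma\setminus\Gamma_0|^{|A|-1}}.\tag{4}$$

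*Proof.* Condition on the membership in $S$ of all players other than the $C$-slots. Condition also on the number of members of $S$ in each group $\{C^j_\lambda[x]:\lambda\in\Lambda\}$. This fixes $U$, $X$, the links, the pointers, and which shares are defined.

The groups remain independent. A defined share whose group does not contain $\alpha$ is uniform on $\Lambda$, and $\alpha$ lies in at most one of the two groups of a cell. Therefore the sums $\lambda_1(x)+\lambda_2(x)$, over the cells with both shares defined, are independent and uniform on $\Lambda$.

Condition next on which of these cells have root labels. This fixes $\mu$ and whether $\kappa$ occurs. The labels are still independent, each uniform on $\Gamma_0$ or on $\Gamma\setminus\Gamma_0$. This proves (4).

Finally, condition on the labels. If the coalition is illegal, it contributes $0$ to both sides of (3). Otherwise $N$ and all values $\varepsilon(x)$ are fixed. The equations (2) then form a homogeneous linear system in the independent uniform bits $\sigma_i(y)$. If the system has $t$ equations and rank $t'$, it holds with probability
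$$2^{-t'}=\mu\cdot2^{t-t'}.$$
Here $2^{t-t'}$ is the number of sets $A$ of active cells whose left-hand sides sum to the zero linear form. The empty set is one of them. It remains to show that there are $N$ others.

The coefficients of all variables $\sigma_0(y)$ vanish iff $\varphi$ holds throughout $A$. For $i\ge1$, the coefficient of $\sigma_i(y)$ is
$$\mathbf 1(y\in A)+|\{x\in A:f_ix=y\}|\pmod 2.$$
If it vanishes for all $y$, then every element of $A$ has a preimage in $A$. Thus $A\subseteq f_i(A)$, and since $A$ is finite, $f_i$ permutes $A$. Conversely, these coefficients vanish when $f_i$ permutes $A$.

A legal coalition has at most one root, so each nonempty set being counted carries exactly one occurring model. Conversely, all cells of an occurring model are active, so its underlying set is counted. Averaging over the conditioning, which fixed $(U,X)$, proves both versions of (3). ◀

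### 4.3 Comparing Drastic-Shapley Values for Signed Facts

**Theorem 4.4.** *Score equivalence of UCQ¬s for the signed drastic measure is $\Pi^0_1$-complete, and in particular undecidable. This holds for constant-free queries over relations of arity at most two that are logically equivalent to $\exists x\,W(x)$.*

*Proof.* Scores are computable, so inequivalence is recursively enumerable.

For hardness, let $T$ be a deterministic Turing machine, run on the empty input. Let $M$ accept an $m\times m$ matrix iff $T$ halts within $m$ steps. Take $\mathcal L$ from Lemma 4.1, and obtain $\mathcal L'$ by replacing its rule with *false*. The queries $q=q_{\mathcal L}$ and $q'=q_{\mathcal L'}$ have the same schema and the same function $\mu$, and $\mathcal L'$ has no models.

If $T$ does not halt, then $\mathcal L$ has no models either. By (3), the two losing probabilities both equal $\mathbb E[\mu]$, for all $D,\alpha,b,\theta$. By (1), the queries are score-equivalent.

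Suppose that $T$ halts within $m\ge1$ steps. Take a database with $m$ vertices and $L(m)$ cells in which all slots are positive. Let $\alpha=Z[z]$ for a cell $z$. Adding $\alpha$ to a coalition makes it illegal if $z\in U$, and has no effect otherwise. So (1) and (3) give
$$\mathrm{Sh}_q(\alpha)-\mathrm{Sh}_{q'}(\alpha)=\int_0^1\mathbb E^{\alpha,0}_\theta\big[\mu\cdot N\cdot\mathbf 1(z\in U)\big]\,d\theta,$$
where $N$ refers to $\mathcal L$. By Lemma 4.1, $\mathcal L$ has a model on the set of all cells. It occurs in a legal coalition consisting of all guards, all $E$-slots, and one suitable slot for each field. This coalition has positive probability for every $\theta\in(0,1)$, so the difference is positive. ◀

### 4.4 Comparing Drastic-Shapley Values for Positive Facts

In the positive game, negative slots are always available and are no longer random. This breaks the uniformity used in Lemma 4.3. We restore it by making negative slots decide the game in the same way for both queries.

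**Theorem 4.5.** *Theorem 4.4 also holds for the positive drastic measure.*

*Proof.* For each slot relation $R$, consider the disjunct $\exists x\bar y\;W(x)\land\mathrm{guards}(\bar y)\land\lnot R(\bar y)$. Here $\mathrm{guards}(\bar y)$ applies $W$ to the cell arguments and $V$ to the vertex arguments. Add all these disjuncts to the queries $q,q'$ of the previous proof, obtaining $\hat q,\hat q'$. Both are still logically equivalent to $\exists x\,W(x)$.

Suppose that $T$ does not halt. Fix $D$, $\alpha\in D$, $b$ and $\theta$, and condition on $(U,X)$ in the positive game. There are three cases.

- If $U=\varnothing$, the coalition loses for both queries.
- If $U\neq\varnothing$ and a negative slot lies over $(U,X)$, it wins for both queries, by a new disjunct.
- Otherwise, the new disjuncts fail and every slot over $(U,X)$ is a fact of $D$, hence a player. The seen slots then have the same conditional distribution as in the signed game with $+\alpha$ in place of $\alpha$. By the conditional version of (3), both losing probabilities equal $\mathbb E[\mu\mid U,X]$.

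By (1), $\hat q$ and $\hat q'$ are score-equivalent.

If $T$ halts, use the database from the previous proof. All its slots are positive. Up to null players, the positive games of $\hat q,\hat q'$ are therefore the signed games of $q,q'$, and the scores of $Z(z)$ differ. ◀

In contrast with Proposition 3.3, neither drastic measure admits a computable bound on the size of a smallest database distinguishing two queries.

## 5 Computing Signed Drastic-Shapley Values of Equivalent Queries

Rewriting a query also changes the cost of computing its scores. Let $\Phi$ be an isomorphism-invariant #P function on graphs. The problem $\mathrm{Sub}_\Phi$ asks, given $G$ and $1\le m\le|V(G)|$, for
$$\mathrm{Sub}_\Phi(G,m)=\sum_{H\subseteq V(G),\ |H|=m}\Phi(G[H]).$$
When $\Phi$ takes values in $\{0,1\}$, this is the induced-subgraph counting problem studied by Jerrum and Meeks [9].

Let $M$ have $\Phi(G)$ accepting runs on every adjacency matrix of $G$, and take $\mathcal L$ from Lemma 4.1. By Lemmas 4.1 and 4.3, the game of $q_{\mathcal L}$ satisfies
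$$\Pr\nolimits^{\alpha,b}_\theta[S\text{ loses}]=\mathbb E[\mu]+\sum_{m\geq1}\ \sum_{\iota,\bar a}\omega\big(\kappa(\iota,\bar a)\big)\,\Phi(G_D[\bar a]).\tag{5}$$
Here $\iota$ ranges over the injections of $\mathbb Z_{L(m)}$ into the cells, and $\bar a$ over the $m$-tuples of distinct vertices. We first show that the coefficients of (5), which account for all incomplete computations, are easy to compute.

**Lemma 5.1.** *Fix $\mathcal L$ as above. Given $D$, a guard or slot $\alpha$, and $b$, the polynomial $\mathbb E^{\alpha,b}_\theta[\mu]$ in $\theta$ is computable in polynomial time. So is $\omega(\kappa)$, given in addition $\kappa=\kappa(\iota,\bar a)$.*

*Proof.* We compute $\mathbb E[\mu\cdot\mathbf 1(\kappa\text{ occurs})]$. Let $A$ and $H$ be the sets of cells and vertices of $\kappa$. The computation of $\mathbb E[\mu]$ is the case $A=H=\varnothing$.

A *frame* is a tuple $(U,X,Y,Q)$ with
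$$A\subseteq Q\subseteq U,\qquad H\subseteq X,\qquad H^2\subseteq Y\subseteq X^2.$$
The set $Y$ specifies the seen $E$-slots, and $Q$ specifies the ready cells. A legal coalition in which $\kappa$ occurs determines a frame, because the pointers of $\kappa$ reach every pair in $H^2$.

The *record* of $x\in U$ is the set of seen slots, other than $E$-slots, whose first argument is $x$. Given $(U,X,Y)$, the records are independent. Call a record *admissible* for the frame if:

- it contains no $Z$-slot and at most one value per field;
- it makes $x$ ready iff $x\in Q$;
- when $x\in A$, it has the links, pointers and root status prescribed by $\kappa$.

A cell has polynomially many admissible records, since its number of fields is fixed. For an indeterminate $\tau$, put
$$w_x=\sum_{\text{admissible records}}\Pr[\text{record}\mid U,X,Y]\cdot2^{-\mathbf 1(x,f_1x,\dots,f_rx\in Q)}\cdot\tau^{\mathbf 1(x\text{ has a root label})}.$$
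The contribution of the frame to the expectation is $\Pr[U,X,Y]$ times the sum of the coefficients of $\tau^0$ and $\tau^1$ in $\prod_{x\in U}w_x$. It is computable in polynomial time.

It remains to group the frames. Partition the cells into classes: a singleton for each cell argument of $\alpha$, the rest of $A$, and all remaining cells. Partition the vertices in the same way, using $H$. The *profile* of a frame lists the sizes of the intersections of $U$, $Q$ and $X$ with the classes of their sort, and of $Y$ with the products of two vertex classes. A profile has a bounded number of entries, so there are polynomially many profiles.

The contribution of a frame depends only on its profile. This is clear for $\Pr[U,X,Y]$. For $x\notin A$, the admissibility of a record and its term in $w_x$ are determined by the profile, the class of $x$, whether $x\in Q$, and the following data:

- which fields are defined, and the values of the shares;
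- the class of each link target, and whether the target belongs to $Q$;
- the classes of the pointer targets, and whether their pair belongs to $Y$.

The profile determines the number of records with any given such data. Thus $w_x$ depends only on the profile, the class of $x$ and whether $x\in Q$. For $x\in A$, the links and pointers are prescribed and lead into $Q$ and $Y$, so $w_x$ depends only on $x$ and the profile. The product of the $w_x$ is therefore determined by the profile.

The number of frames with a given profile is a product of binomial coefficients. For each realizable profile, we construct one frame and multiply its contribution by that number. ◀

**Theorem 5.2.** *For every isomorphism-invariant #P function $\Phi$ on graphs, there is a UCQ¬ $q$ such that $\pm\mathrm{SVC}^{\mathsf{dr}}_q$ and $\mathrm{Sub}_\Phi$ are polynomial-time Turing equivalent. The query is constant-free, uses relations of arity at most two, and is logically equivalent to $\exists x\,W(x)$. It is computable from a polynomially clocked machine for $\Phi$.*

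*Proof.* Take $q=q_{\mathcal L}$.

*Computing scores from $\mathrm{Sub}_\Phi$.* A signed fact that is neither a guard nor a slot has score $0$. For any other $\alpha$, it suffices by (1) to compute the polynomial (5) for $b=0,1$.

The weight $\omega$ ignores the signs of the slots. It is therefore invariant under permutations of the cells and of the vertices that fix the arguments of $\alpha$. So $\omega(\kappa(\iota,\bar a))$ depends only on $m$ and on the positions, if any, of the at most two arguments of $\alpha$ in $\iota$ and $\bar a$. This splits the sum in (5) into polynomially many groups. In each group, the weight is given by Lemma 5.1 and the number of injections $\iota$ is a falling factorial.

Let $K$ be the set of vertex arguments of $\alpha$. Suppose that a group prescribes the positions in $\bar a$ of the vertices of $K'\subseteq K$ and excludes those of $K\setminus K'$. By inclusion–exclusion, the sum of $\Phi(G_D[\bar a])$ over its tuples $\bar a$ is
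$$(m-|K'|)!\sum_{I\subseteq K'}(-1)^{|I|}\,\mathrm{Sub}_\Phi\big(G_D-((K\setminus K')\cup I),\,m\big),$$
where a graph with fewer than $m$ vertices contributes $0$. This takes at most four oracle calls.

*Computing $\mathrm{Sub}_\Phi$ from scores.* Given $G$ and $m$, build a database with $G_D=G$ and exactly $L(m)$ cells. Let $\alpha=Z[z]$ for a cell $z$. Since $\alpha$ has no vertex argument, (1) and (5) give
$$\mathrm{Sh}(\alpha)=\beta_0+\sum_{j=1}^m\beta_j\,\mathrm{Sub}_\Phi(G,j).$$
The rational numbers $\beta_j$ are computable in polynomial time, by Lemma 5.1 and the grouping above.

Every skeleton contributing to $\beta_m$ contains $z$. Its weight is $0$ for $b=1$, since a coalition with $z\in U$ is then illegal. For $b=0$ its weight is positive on $(0,1)$, since it occurs in some legal coalition without $Z$-slots. Hence $\beta_m>0$. Applying this construction for sizes $1,\dots,m$ in turn recovers $\mathrm{Sub}_\Phi(G,m)$. ◀

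**Example 5.3.** Let $\Phi(G)$ be the number of cliques of size $\lfloor\log_2|V(G)|\rfloor$ in $G$. For an $n$-vertex graph and $j=\lfloor\log_2m\rfloor$, the value $\mathrm{Sub}_\Phi(G,m)$ is $\binom{n-j}{m-j}$ times the number of $j$-cliques. So the scores of some fixed UCQ¬ are exactly as hard as counting the cliques of a given size at most $\log_2n$, a problem solvable in time $n^{O(\log n)}$. ◁

**Corollary 5.4.** *Assume FP ≠ #P.*

1. *There is a UCQ¬ $q$ for which $\pm\mathrm{SVC}^{\mathsf{dr}}_q$ is neither in FP nor #P-hard.*
2. *Neither the set of UCQ¬s $q$ with $\pm\mathrm{SVC}^{\mathsf{dr}}_q\in\mathrm{FP}$ nor its complement is recursively enumerable.*

*Proof.* Let $J\subseteq\mathbb N$ be such that $m\in J$ is decidable in time polynomial in $m$. Let $\mathrm{Cl}_J(G,m)$ be the number of $m$-cliques of $G$ if $m\in J$, and $0$ otherwise. This problem has the form $\mathrm{Sub}_\Phi$, so Theorem 5.2 applies to it.

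The problem $\mathrm{Cl}_{\mathbb N}$ is #P-complete, because counting independent sets is [14]. Cliques of any fixed size can be counted in polynomial time. Hence $\mathrm{Cl}_J$ is in FP for finite $J$, and is #P-hard for cofinite $J$.

*First statement.* We use Ladner's delayed diagonalization [11]. Enumerate the polynomially clocked oracle machines as $M_0,M_1,\dots$. We define a function $e$ with $e(0)=0$, and put $J=\{m:e(m)\text{ is even}\}$. To obtain $e(n+1)$, spend $n$ steps searching through the inputs, in a fixed order, for a witness of the following kind:

- if $e(n)=2i$, an input on which $M_i$ with the zero oracle differs from $\mathrm{Cl}_J$;
- if $e(n)=2i+1$, an input on which $M_i$ with oracle $\mathrm{Cl}_J$ differs from $\mathrm{Cl}_{\mathbb N}$.

Cliques are counted by brute force. Consulting one of $e(0),\dots,e(n)$ counts as one step, and the search stops if it needs a later value. Set $e(n+1)=e(n)+1$ if a witness is found, and $e(n+1)=e(n)$ otherwise. Then $e(n)$ is computable in time polynomial in $n$.

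If $e$ stabilizes, then no witness of the current kind exists, since any witness would eventually be found. Stabilization at $2i$ would make $J$ cofinite and put $\mathrm{Cl}_J$ in FP. Stabilization at $2i+1$ would make $J$ finite and reduce $\mathrm{Cl}_{\mathbb N}$ to $\mathrm{Cl}_J$. Both contradict FP ≠ #P. So every kind of witness is found, and $\mathrm{Cl}_J$ is neither in FP nor #P-hard.

*Second statement.* Given a machine $T$, let $J=\{m:T\text{ halts within }m\text{ steps}\}$. The query for $\mathrm{Cl}_J$ is tractable iff $T$ does not halt. The query for $\mathrm{Cl}_{\mathbb N\setminus J}$ is intractable iff $T$ does not halt. Both queries are computable from $T$. ◀

## 6 Related Work on Equivalence and Counting

Reshef, Kimelfeld and Livshits [15] study a different drastic measure, in which $S\subseteq D$ wins iff $S\models q$. Its scores depend only on the meaning of $q$, and for constant-free queries they sum to the truth value of $q$ on $D$. For such queries, its score equivalence is therefore just logical equivalence. This separates it from both drastic measures of [5].

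The introductory example gives a further comparison. The fact $A(c)$ belongs to a minimal positive support of the CQ¬ $q_2$. Yet it never changes the truth value of $q_2\equiv q_1$ on a sub-database, so its score under [15] is $0$. A footnote in [5, §5] notes that no positive-relevant fact with a null score was known for a CQ¬.

Cancelling unwanted structures is a familiar way to encode computations in counting problems. Van den Broeck, Meert and Darwiche [17] eliminate existential quantifiers using negative weights. Beame et al. [2] use this to obtain a conjunctive query with $\#\mathrm P_1$-hard symmetric weighted model counting. Garrabrant and Pak [8] use an involution to show that it is undecidable whether two pattern-avoidance sequences agree modulo $2$. Our setting requires exact equalities between probabilities, on every database and with any one player fixed. Lemma 4.3 provides them. Its parity argument is that of the high-temperature expansion of the Ising model [18], and its two shares are additive secret sharing.

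Kuželka [10] encodes computations with one universally quantified variable and two unary functions. Lemma 4.1 is in the same spirit, but works with permutations and reads an input graph. Its first step uses the Baumslag–Solitar relation $dsd^{-1}=s^2$. Ladner-type constructions for subgraph problems appear in the work of Chen, Thurley and Weyer [6]. The new ingredient in Corollary 5.4 is their realization by a single fixed query.

## 7 Concluding Remarks

Whether a rewriting of a UCQ¬ preserves all responsibility scores is decidable for the two MS-Shapley measures and undecidable for the two drastic ones. This gives a reason to prefer the MS measures beyond their tractable data complexity. Our negative results hold for the Banzhaf value too: replace integration in (1) by evaluation at $\theta=1/2$.

The construction relies on unions to form blind atoms, and on inequalities to make links functional and to compare their values. We leave open whether drastic score equivalence is decidable for single CQ¬s, or for UCQ¬s without inequalities. Section 5 concerns only the signed measure, and we do not settle whether the positive drastic measure has a dichotomy on all UCQ¬s.
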